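# Regularized Principal Manifolds without a Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized principal manifold is restricted twice: by a latent space of low dimension, and by a penalty on the map from that space to the data. We ask whether the first restriction is needed for generalization. For Gaussian kernels it is not.

We prove two results. (1) Let the latent space be $\mathbb R^D$, or a cube whose diameter is at most a fixed multiple of the kernel width. For a fixed regularization constant, the empirical and expected quantization errors of the estimate differ by $O(m^{-1/2}\log^{7/2}m)$ on $m$ examples, whatever the latent and data dimensions. (2) The ball of the quadratic regularizer, on which the existing analysis rests, behaves differently. On a cube with kernel width proportional to the diameter, its worst-case rate of uniform convergence is $\min\{\sqrt{D/m},\,m^{-1/4}\}$ up to logarithmic factors. The lower bound makes the latent code act as a probabilistically checkable proof.

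**Keywords:** Principal Manifolds, Regularization, Uniform Convergence, Gaussian Kernels, Covering Numbers, Probabilistically Checkable Proofs

## 1. Introduction

Methods that describe data by a manifold usually ask for its dimension in advance. The regularized principal manifolds of Smola et al. (2001) are no exception. One chooses a latent space $\mathcal Z$ of dimension $D$, assigns each observation a code in $\mathcal Z$, and fits a penalized kernel expansion that maps the codes back to the data.

The formulation makes sense for every $D$, but the guarantees deteriorate quickly. For a Gaussian kernel in $D$ variables, Corollary 7 of that paper gives the rate $m^{-1/2}\log^{(D+1)/2}m$, which exceeds one once $D\ge\log m/\log\log m$. Some deterioration seems inevitable, since each observation brings $D$ free parameters and a manifold of full dimension can contain the whole sample. This suggests two questions.

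- Does the *estimate* still generalize when $D$ is arbitrarily large, so that only the penalty restrains it?
- Does the *class* of all manifolds with bounded penalty still converge uniformly, and how fast?

The answers differ. After fixing the setting (section 2) and reducing the number of nodes (section 3), we show in section 4 that the estimate generalizes at the rate $m^{-1/2}$, up to logarithms, with no dependence on any dimension. For the class, each latent dimension has a price until $D$ reaches about $\sqrt m$. From there on the rate stays at $m^{-1/4}$. Section 5 shows that both regimes are sharp, and section 6 discusses earlier work. The two more technical arguments are in the appendices.

## 2. The Quantization Error and Its Regularizers

Let $x_1,\dots,x_m$, $m\ge2$, be drawn independently from a distribution $\mu$ on the unit ball of $\mathbb R^d$. Put $L:=\log 2m$ and write $|\cdot|$ for the Euclidean norm. For $f:\mathcal Z\to\mathbb R^d$ define

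$$\ell_f(x):=\inf_{z\in\mathcal Z}|x-f(z)|^2,\qquad R[f]:=\int \ell_f\,d\mu,\qquad R_{\rm emp}[f]:=\frac1m\sum_{i=1}^m\ell_f(x_i).$$

The rate of uniform convergence of a class $\mathcal G$ is

$$\Delta_m(\mathcal G):=\sup_\mu\ \mathbb E\sup_{f\in\mathcal G}\big|R[f]-R_{\rm emp}[f]\big|.$$

We use the kernel $k(z,z')=\exp(-|z-z'|^2/2\sigma^2)$, with feature map $\Phi$ and reproducing kernel Hilbert space $\mathcal H$. Fix a number $\kappa_0>0$. Our upper bounds concern two latent spaces.

**Example 1 (Free Latent Space)** *Here $\mathcal Z=\mathbb R^D$ and $\sigma>0$ is arbitrary.*

**Example 2 (Latent Cube)** *Here $\mathcal Z=[-1,1]^D$ and $\sigma^2\ge D/\kappa_0$. This scaling keeps the kernel between typical latent points away from zero as $D$ grows.*

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\kappa_0$, and never on $m$, $d$, $D$ or $\sigma$.

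Let $\|f\|$ be the norm in $\mathcal H^d$, and let

$$\mathcal F:=\{f\in\mathcal H^d:\|f\|\le1\}.$$

The *weight* of a finite expansion $f=\sum_j\alpha_jk(z_j,\cdot)$, with $\alpha_j\in\mathbb R^d$ and $z_j\in\mathcal Z$, is $\sum_j|\alpha_j|$. It dominates $\|f\|$, which dominates $\sup|f|$. Denote by $\mathcal A_A$ the expansions of weight at most $A$, and by $\mathcal A_{A,B}$ those that also satisfy $\sup|f|\le B$.

Smola et al. (2001, section 5) minimize $R_{\rm reg}[f]=R_{\rm emp}[f]+\lambda Q[f]$ by alternating two steps. Projection chooses codes $\zeta_i\in\mathcal Z$. Adaptation minimizes

$$\frac1m\sum_{i=1}^m|x_i-f(\zeta_i)|^2+\lambda Q[f].\tag{1}$$

As in that section, there is no constant offset. We assume $0<\lambda\le1$. Comparison with $f=0$ shows that the minimum of (1) is at most one.

**Example 3 (Quadratic Regularizer)** *Let $Q[f]=\frac12\|f\|^2$, and minimize (1) over all of $\mathcal H^d$. This places the nodes at the codes rather than on a preset grid. Setting the gradient to zero gives*

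$$f=\frac2{\lambda m}\sum_{i=1}^m\big(x_i-f(\zeta_i)\big)k(\zeta_i,\cdot).$$

*The residuals have mean square at most one. Hence $f\in\mathcal A_{A,B}$ with $A=2/\lambda$ and $B=\sqrt{2/\lambda}$, whatever the codes.*

**Example 4 (Linear Programming Regularizer)** *Let $Q[f]=\sum_j\|\alpha_j\|_1$, with any finite set of nodes. Every minimizer of (1) lies in $\mathcal A_{A,B}$ with $A=B=1/\lambda$.*

## 3. Expansions with Few Nodes

The two kinds of class differ in the number of nodes needed for uniform accuracy $\varepsilon$. We obtain $\varepsilon^{-2}$ nodes from a bound on the norm, but $O(\varepsilon^{-1})$ from a bound on the weight. The proof combines matching pursuit (Mallat and Zhang, 1993) with Maurey's sampling argument (Pisier, 1981).

**Proposition 1 (Few Nodes)**

1. *If $\|f\|\le r$ and $\varepsilon>0$, there is an expansion $g$ with at most $r^2/\varepsilon^2$ nodes and weight at most $r^2/\varepsilon$ such that $\sup|f-g|\le\varepsilon$.*
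2. *If $f\in\mathcal A_1$ and $n\ge2$ is even, there is $g\in\mathcal A_2$ with at most $n$ nodes such that $\sup|f-g|\le2/n$.*

**Proof** Start with the residual $h=f$. Whenever $|h(z)|>\varepsilon$ for some $z$, subtract $h(z)k(z,\cdot)$ from $h$. This lowers $\|h\|^2$ by exactly $|h(z)|^2\ge\max\{\varepsilon^2,\varepsilon|h(z)|\}$, which proves part 1.

In part 2, $f$ is a convex combination of functions $\alpha k(z,\cdot)$ with $|\alpha|\le1$. The average of $n/2$ independent draws from this combination has expected squared distance at most $2/n$ from $f$. Fix such an average, and apply part 1 to the difference with $r^2=\varepsilon=2/n$. ■

## 4. Uniform Convergence Bounds

### 4.1 Preliminaries

We say that a family can be *recorded to accuracy $\varepsilon$ at cost $b$* if it splits into at most $e^b$ cells of diameter at most $\varepsilon$. Costs add when partitions are intersected. For $2\le n\le2m$, recording $N$ real numbers of size at most $n^C$ to accuracy $n^{-C}$ costs $CNL$.

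We need two standard tools (Ledoux and Talagrand, 1991). The first is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986). Let $p$ be a seminorm on a Euclidean space and $\mathbf g$ a standard Gaussian vector. Then the ball of radius $r$ can be recorded to $p$-accuracy $\varepsilon$ at cost

$$Cr^2\,(\mathbb E\,p(\mathbf g))^2/\varepsilon^2.\tag{2}$$

The second is chaining. Let $0\in\mathcal G$ and $a,b\ge1$. Suppose that for every sample the vectors $(\ell_f(x_i))_{i\le m}$, $f\in\mathcal G$, form a set of $\ell_\infty$ diameter at most $a$. Suppose also that this set can be recorded to accuracy $a/n$ at cost $bn^2$, for all powers of two $2\le n\le2m$. After symmetrization, each of the $O(L)$ links of the chain contributes at most $C(a/n)\sqrt{bn^2/m}$. Hence

$$\Delta_m(\mathcal G)\le CaL\sqrt{b/m}.\tag{3}$$

The loss depends on $f$ only through its image, so we compare images. For a fixed sample, let $\rho(f,g)$ be the Hausdorff distance in $\ell_\infty^{m+1}$ between

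$$\big\{(\langle x_1,f(z)\rangle,\dots,\langle x_m,f(z)\rangle,|f(z)|):z\in\mathcal Z\big\}$$

and the corresponding set for $g$. Then $\rho(f,g)\le\sup|f-g|$ and $\rho(Af,Ag)=A\rho(f,g)$. Expanding the square in $\ell_f$ gives

$$|\ell_f(x_i)-\ell_g(x_i)|\le4B\,\rho(f,g)\quad\text{if }B\ge\max\{1,\sup|f|,\sup|g|\}.\tag{4}$$

Finally, on $\mathbb R^n$ put

$$J:=\operatorname{diag}(j^{-1/2})_{j\le n},\qquad |w|_*:=|J^2w|,\qquad \mathcal E:=\Big\{a:\sum_jj^2a_j^2\le1\Big\}.$$

The ellipsoid $\mathcal E$ is the dual unit ball of $|\cdot|_*$. It appears because the $j$th singular value of an operator is at most its nuclear norm divided by $j$. Note that $\sum_{j\le n}1/j\le CL$.

### 4.2 Bounding Covering Numbers

**Proposition 2 (Covering the Images)** *In Examples 1 and 2, for every sample and every even $2\le n\le2m$, the class $\mathcal A_1$ can be recorded to $\rho$-accuracy $CL/n$ at cost $Cn^2L^3$.*

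**Proof** By Proposition 1 it suffices to treat expansions $g=\sum_{j\le n}\alpha_jk(z_j,\cdot)$ of weight at most 2.

*Removing the data dimension.* We may assume $d\ge n$, since enlarging $\mathbb R^d$ enlarges the class. Write $g(z)=W\Phi(z)$, where $W=\sum_j\alpha_j\otimes\Phi(z_j)$ has rank at most $n$ and nuclear norm at most 2. Let the orthonormal rows of $V\in\mathbb R^{n\times d}$ be its first $n$ left singular vectors, and put $h:=Vg$. Then $g=V^\top h$ and $h(\mathcal Z)\subset2\mathcal E$. For two such expansions it follows that

$$\rho(g,g')\le2\max_i|(V-V')x_i|_*+d_{\rm H}\big(h(\mathcal Z),h'(\mathcal Z)\big),\tag{5}$$

where $d_{\rm H}$ is the Euclidean Hausdorff distance.

The matrix $JV$ has squared Frobenius norm at most $CL$. By Gaussian concentration, the seminorm $p(M)=\max_i|JMx_i|$ satisfies

$$\mathbb E\,p(\mathbf g)\le\Big(\sum_{j\le n}1/j\Big)^{1/2}+\sqrt{2\log m}\le C\sqrt L.$$

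By (2), a record of cost $Cn^2L^2$ makes the first term of (5) at most $1/n$. It remains to record the image of $h=\sum_ja_jk(z_j,\cdot)$, where $a_j\in\mathbb R^n$ and $\sum_j|a_j|\le2$.

*The free latent space.* Rescale so that $\sigma=1$. Then $k\le1/n$ beyond the distance $r:=\sqrt{2\log n}$. Join two nodes if they are within $2r+1$ of each other, and record which indices form the connected components. A Euclidean motion takes each component into the ball of radius $n(2r+1)$ in $\mathbb R^{\min(n,D)}$. Record the moved nodes to accuracy $1/n$ and the $a_j$ to accuracy $n^{-2}$. The total cost is $Cn^2L$.

Let $h,h'$ have the same record, and let $z\in\mathbb R^D$. If $z$ is farther than $r$ from all nodes of $h$, choose $z'$ farther than $r$ from all nodes of $h'$. Otherwise $z$ is within $r$ of some component. There is a motion $\tau$ with $|\tau z_j-z_j'|\le1/n$ throughout that component, and we set $z'=\tau z$. Both $z$ and $z'$ are then farther than $r$ from their respective other components. In either case $|k(z_j,z)-k(z'_j,z')|\le1/n$ for all $j$, so $|h(z)-h'(z')|\le3/n$.

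*The cube.* Rescale so that $\mathcal Z=[-D^{-1/2},D^{-1/2}]^D$, a subset of the unit ball. With $\kappa:=D/\sigma^2\le\kappa_0$ we have

$$h(z)=e^{-\kappa|z|^2/2}F(z),\qquad F(z)=\sum_jb_je^{\kappa\langle z_j,z\rangle},\qquad\sum_j|b_j|\le2.$$

Let $\Psi$ be a feature map of the kernel $e^{\kappa\langle z,z'\rangle}$, and define

$$Tv:=\sum_j\langle z_j,v\rangle\,b_j\otimes\Psi(z_j).$$

As a map into the Hilbert–Schmidt operators, $T$ has nuclear norm at most $C$. Since $\partial_vF(z)=\kappa(Tv)\Psi(z)$, we have $|\partial_vF(z)|\le C\|Tv\|$ on the unit ball.

The map $T$ vanishes on vectors orthogonal to all nodes. Choose an orthonormal basis of the span of the nodes consisting of right singular vectors of $T$, in decreasing order of the singular values. Let $U\in\mathbb R^{n\times D}$ have these rows, followed by zero rows if necessary. Then $\|Tv\|\le C|Uv|_*$ and $F(z)=G(Uz)$, where

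$$G(w):=F(U^\top w)=\sum_jb_je^{\kappa\langle Uz_j,w\rangle}.$$

Since $UU^\top$ is diagonal with entries 0 and 1, we get $|G(w)-G(w')|\le C|w-w'|_*$ on the unit ball of $\mathbb R^n$. Recording the vectors $b_j$ and $Uz_j$ to accuracy $n^{-2}$ costs $Cn^2L$ and determines $G$ on that ball to within $C/n$. Finally,

$$h(\mathcal Z)=\{e^{-\kappa q/2}G(w):(w,q)\in\Sigma(U)\},\qquad\Sigma(U):=\{(Uz,|z|^2):z\in\mathcal Z\}.\tag{6}$$

Proposition 9 in Appendix A records $\Sigma(U)$ to Hausdorff accuracy $CL/n$ in the norm $|w|_*+|q|$, at cost $Cn^2L^3$. This completes the record. ■

### 4.3 Rates of Convergence

**Proposition 3 (Rate for Bounded Weight)** *In Examples 1 and 2, for all $d,D$ and all $A,B\ge1$,*

$$\Delta_m(\mathcal A_{A,B})\le CAB\,\frac{L^{7/2}}{\sqrt m}.$$

**Proof** We have $\mathcal A_{A,B}\subset A\cdot\mathcal A_1$. By Proposition 2 and (4), inequality (3) applies with $a=CABL$ and $b=CL^3$. ■

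This answers the first question of the introduction.

**Corollary 4 (No Bottleneck Is Needed)** *In Examples 1 and 2, let $\hat f$ result from an adaptation step whose codes depend on the sample in any measurable way. Put $s=3/2$ in Example 3 and $s=2$ in Example 4. Then, for all $d$ and $D$,*

$$\mathbb E\big|R[\hat f]-R_{\rm emp}[\hat f]\big|\le C\lambda^{-s}L^{7/2}m^{-1/2}.$$

*If moreover $R_{\rm reg}[\hat f]\le\inf_fR_{\rm reg}[f]+\eta$, then*

$$\mathbb E\big(R[\hat f]+\lambda Q[\hat f]\big)\le\inf_f\big(R[f]+\lambda Q[f]\big)+\eta+C\lambda^{-s}L^{7/2}m^{-1/2}.$$

**Proof** The first claim is Proposition 3 with the values of $A$ and $B$ from section 2. The second follows from it, since $\mathbb E R_{\rm reg}[f]=R[f]+\lambda Q[f]$ for each fixed $f$. ■

The first bound covers every iterate of the algorithm, so it does not require a global minimum. We now turn to the second question.

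**Proposition 5 (Upper Bounds for the Ball)** *In Examples 1 and 2,*

$$\Delta_m(\mathcal F)\le CL^{7/4}m^{-1/4}.$$

*In Example 2 also $\Delta_m(\mathcal F)\le CL^{3/2}\sqrt{D/m}$.*

**Proof** For $\varepsilon\le1$, Proposition 1 places each $f\in\mathcal F$ within uniform distance $\varepsilon$ of $\mathcal A_{1/\varepsilon,2}$. Hence

$$\Delta_m(\mathcal F)\le16\varepsilon+\Delta_m(\mathcal A_{1/\varepsilon,2}).\tag{7}$$

Take $\varepsilon=L^{7/4}m^{-1/4}$ and use Proposition 3. If this value exceeds one, the claim is trivial.

For the second bound, rescale the cube as before. Each $f\in\mathcal F$ is $\sqrt{\kappa_0}$-Lipschitz. Restricting $z$ to a $1/m$-net of size at most $(3m)^D$ therefore changes $\ell_f$ by at most $C/m$. Write $f=W\Phi$, where $W$ has Hilbert–Schmidt norm at most one. Then

$$|f(z)|^2-2\langle x_i,f(z)\rangle=\langle W^*W,\Phi(z)\otimes\Phi(z)\rangle-2\langle W,x_i\otimes\Phi(z)\rangle.$$

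These are at most $m(3m)^D$ linear functionals of norm at most $\sqrt5$, evaluated at the point $(W^*W,W)$ of norm at most $\sqrt2$. By (2), applied in their span, their values can be recorded to accuracy $1/n$ at cost $CDLn^2$. Apply (3). ■

## 5. Lower Bounds

For regression, the unit ball of $\mathcal H$ converges at the rate $m^{-1/2}$ in every dimension, so one might suspect that Proposition 5 is wasteful. It is not, because the minimization over $z$ can search for a certificate. A quadratic form of rank about $n$ and bounded operator norm has Frobenius norm about $\sqrt n$, yet it can store $n^2$ bits. A suitable latent code can certify any stored bit that equals one.

**Proposition 6 (Storing a Matrix in a Manifold)** *Let $\mathcal Z=[-1,1]^D$ and $\sigma^2\le D/\kappa_0$. For each power of two $n\ge C$ there is an $S\le n\log^Cn$ with the following property. If $D\ge CS$ and $d\ge C\log n$, there are $n^2$ unit vectors $x_{ij}\in\mathbb R^d$ such that every $Y\in\{0,1\}^{n\times n}$ has an $f_Y\in\mathcal F$ with*

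$$\ell_{f_Y}(x_{ij})\ge1\ \text{ if }Y_{ij}=0,\qquad\ell_{f_Y}(x_{ij})\le1-c/\sqrt S\ \text{ if }Y_{ij}=1.$$

The construction is given in Appendix B.

**Proposition 7 (Lower Bound for the Ball)** *Let $\mathcal Z=[-1,1]^D$, $\sigma^2\le D/\kappa_0$ and $d\ge CL$. Then*

$$\Delta_m(\mathcal F)\ge cL^{-C}\min\big\{\sqrt{D/m},\,m^{-1/4}\big\}.$$

*For $\sigma^2=D/\kappa_0$ this matches Proposition 5 up to powers of $L$, for every $D$.*

**Proof** Let $n$ be the largest power of two not exceeding $\min\{D,\sqrt m\}/(CL^C)$. If there is none, or it is too small for Proposition 6, it suffices to show $\Delta_m(\mathcal F)\ge c/\sqrt m$. This follows by taking $f=0$ and $\mu$ uniform on the origin and one unit vector.

Otherwise let $\mu$ be uniform on the $x_{ij}$, and let $\nu_{ij}$ be their empirical frequencies. Set $Y_{ij}=1$ exactly when $\nu_{ij}>n^{-2}$, and write $2\varepsilon=c/\sqrt S$ for the gap in Proposition 6. Since the numbers $n^{-2}-\nu_{ij}$ sum to zero,

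$$R[f_Y]-R_{\rm emp}[f_Y]=\sum_{i,j}(n^{-2}-\nu_{ij})\big(\ell_{f_Y}(x_{ij})-1+\varepsilon\big)\ge\varepsilon\sum_{i,j}|n^{-2}-\nu_{ij}|.$$

As $n^2\le m$, Hölder's inequality and the second and fourth binomial moments give $\mathbb E|n^{-2}-\nu_{ij}|\ge c/(n\sqrt m)$. Thus $\Delta_m(\mathcal F)\ge cn/\sqrt{Sm}\ge cL^{-C}\sqrt{n/m}$. ■

The dependence on $A$ in Proposition 3 is therefore optimal as well. If $A$ could be replaced by $A^s$ with $0\le s<1$, then (7) would give the ball the rate $m^{-1/(2+2s)}$ up to logarithms, contradicting Proposition 7.

## 6. Relations to Other Results

### 6.1 Principal Manifolds and Coding Schemes

Kégl et al. (2000) treat curves, and Smola et al. (2001) a fixed latent dimension. Recent work such as Meng and Perez (2026) also fixes the latent template. Maurer and Pontil (2010) remove the dependence on $d$ for linear decoders, with bounds polynomial in $D$. The kernel autoencoders of Laforgue et al. (2019) constrain the encoder as well, whereas the codes here are free.

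The closest general result is that of Lee and Raginsky (2019). For nonlinear decoders they give one bound of order $m^{-1/d}$ and another in terms of covering numbers in the supremum norm. Such covering numbers cannot be independent of $D$. For $\sigma^2=D/\kappa_0$, single kernels centered at vertices of the cube already give $e^{cD}$ uniformly separated members of $\mathcal A_1$. The $\sqrt{D/m}$ half of Proposition 5 is a routine use of covering bounds for linear classes (cf. Zhang, 2002). Our contributions are the bounds without $D$ and the lower bound.

### 6.2 Bounds That Depend Only on Norms

Lipschitz continuity and a norm bound do not by themselves yield polynomial rates. Magen and Shamir (2023) show that the class $x\mapsto\psi(Wx)$, with $\psi$ Lipschitz and $W$ in a Frobenius ball, can require $\exp(c/\varepsilon^2)$ examples.

Gaps between regularized estimation and uniform convergence are known in stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016). There the losses are built for the purpose, and the positive results use strong convexity. Here the loss and the kernel are the standard ones, and the problem is not convex.

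### 6.3 Short Messages and Untrusted Proofs

Two ideas behind Appendix B come from quantum complexity theory. Aaronson (2006) studies how many bits can be read from a short quantum message with the help of an untrusted witness. Jeronimo and Wu (2023) and Bassirian et al. (2024) verify probabilistically checkable proofs using vectors with nonnegative amplitudes. A corner of the latent cube supplies nonnegativity in the same way. We do not use their theorems.

## 7. Conclusion

With Gaussian kernels, the penalty alone makes regularized principal manifolds generalize at nearly the parametric rate. The reason is that the adaptation step bounds the weight of the expansion. The bound on the norm, which is the quantity actually penalized, guarantees only $m^{-1/4}$.

Three questions remain open. We have no dimension-free upper bound on the cube when $\sigma^2$ is much smaller than $D$. We do not know whether $m^{-1/4}$ is sharp for the ball on $\mathbb R^D$, where there are no corners. Finally, Proposition 7 concerns uniform convergence, and it does not determine the minimax excess risk under a hard norm constraint.

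## Appendix A. Covering Numbers for Projections of the Cube

### A.1 Rounding

**Proposition 8 (Bansal et al., 2018)** *Let $v_1,\dots,v_N$ be vectors of norm at most $r$, and let $t\in[-1,1]^N$. There is a random $t'\in\{\pm1\}^N$ such that $\sum_l(t'_l-t_l)v_l$ is subgaussian with parameter $\sqrt{40}\,r$. In particular, each coordinate of this sum has second moment at most $40r^2$.*

### A.2 Recording a Projection

We record the $n$ most influential coordinates explicitly. The others contribute an almost convex set, whose support function we record by sampling, as in the approximation of zonoids (Bourgain et al., 1989). Only second moments are available, so we use medians of means (Nemirovsky and Yudin, 1983).

**Proposition 9 (Projections of the Cube)** *Let $\mathcal Z=[-D^{-1/2},D^{-1/2}]^D$ and $2\le n\le2m$. The sets $\Sigma(U)$ of (6), for $U\in\mathbb R^{n\times D}$ of operator norm at most one, can be recorded at cost $Cn^2L^3$ to Hausdorff accuracy $CL/n$ in the norm $|w|_*+|q|$.*

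**Proof** Permuting the columns $u_l$ of $U$ does not change $\Sigma(U)$, so assume that $|Ju_l|$ is nonincreasing in $l$. Since $\sum_l|Ju_l|^2\le CL$, we have $|Ju_l|^2\le CL/n$ for $l>n$.

Write $\Sigma(U)=\Sigma_0+\Sigma_1$, the contributions of the coordinates $l\le n$ and $l>n$. Recording the entries of the first $\min(n,D)$ columns to accuracy $n^{-2}$ costs $Cn^2L$ and determines $\Sigma_0$ to within $1/n$. If $D\le n$ we are done, so let $D>n$.

*Passing to a convex set.* The set $\Sigma_1$ is contained in the compact convex set

$$\mathcal K:=\Big\{\Big(\sum_{l>n}z_lu_l,\ q\Big):z\in\mathcal Z,\ \ \sum_{l>n}z_l^2\le q\le1-\frac nD\Big\}.$$

Take a point of $\mathcal K$, given by $z$ and $q$. Apply Proposition 8 to $t_l=\sqrt D\,z_l$ and $v_l=Ju_l/\sqrt D$ for $l>n$, noting that $|v_l|^2\le CL/n^2$. Put $z'=t'/\sqrt D$ and $y=\sum_{l>n}(z'_l-z_l)u_l$. Then

$$\mathbb E|y|_*^2=\sum_{j\le n}\frac{\mathbb E(Jy)_j^2}j\le\frac{CL^2}{n^2}.$$

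Fix an outcome with $|y|_*\le CL/n$. Since $\sum_{l>n}(z'_l)^2=1-n/D$, the sum of squares takes the value $q$ somewhere on the segment from $z$ to $z'$. That point gives an element of $\Sigma_1$ within $CL/n$ of the chosen element of $\mathcal K$. It therefore suffices to record $\mathcal K$.

*The support function.* Let $\xi$ equal $\sqrt D\,u_l$ with probability $1/D$ for each $l>n$, and zero otherwise. Then $\mathbb E\xi\xi^\top\preceq I$. Define

$$\phi(r,s):=\max\{rt+sq:t^2\le q\le1\},$$

which is 1-Lipschitz in each argument. The set $\mathcal K$ is the Minkowski sum over $l>n$ of the sets $D^{-1}\{(t\sqrt D\,u_l,q):t^2\le q\le1\}$. Its support function at $(a,s)$ is thus

$$\mathbb E\,\phi(\langle a,\xi\rangle,s)-\frac nD\,\phi(0,s).$$

The Hausdorff distance between two compact convex sets equals the largest difference of their support functions on the dual unit ball. Here that ball is $\mathcal E\times[-1,1]$.

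Let $a^{<j}$ be $a$ with all coordinates of index at least $j$ set to zero. For $j=1,2,4,\dots$ up to $n$, put

$$\psi_j(a,s;\xi):=\phi(\langle a^{<2j},\xi\rangle,s)-\phi(\langle a^{<j},\xi\rangle,s).$$

These functions sum to $\phi(\langle a,\xi\rangle,s)-\phi(0,s)$. There are at most $CL$ of them. So it is enough to record each $\mathbb E\psi_j$ to uniform accuracy $C/n$ at cost $Cn^2L^2$.

*One level.* For $a\in\mathcal E$ we have

$$\mathbb E\psi_j^2\le|a^{<2j}-a^{<j}|^2\le j^{-2}.$$

The function $\mathbb E\psi_j$ is 2-Lipschitz in $a$ and in $s$, and it depends on at most $2j$ real parameters. Fix a $1/n$-net of these parameters, independent of $U$, of size at most $(Cn)^{2j}$.

Draw an odd number $N$ of independent groups, each consisting of $\lceil n^2/j^2\rceil$ independent copies of $\xi$. At a given net point, Chebyshev's inequality puts a group mean of $\psi_j$ within $2/n$ of $\mathbb E\psi_j$ with probability at least $3/4$. By Hoeffding's inequality, the median of the group means misses this accuracy with probability at most $e^{-N/8}$. For a suitable $N\le CjL$, it succeeds at all net points with probability at least $3/4$.

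At most $Cn^2L/j$ vectors are drawn, and $\mathbb E|\xi|^2\le n$. By Markov's inequality they all have norm at most $Cn^2$ with probability at least $3/4$. For each $U$, fix a draw with both properties, and record the first $\min(2j,n)$ coordinates of every vector to accuracy $n^{-2}$. The cost is at most $C(n^2L/j)\cdot jL=Cn^2L^2$.

For two matrices with the same record, the medians differ by at most $2/n$. Their functions $\mathbb E\psi_j$ therefore differ by at most $6/n$ on the net, and by at most $C/n$ everywhere. ■

## Appendix B. Proof of Proposition 6

### B.1 Codes and Proofs of Proximity

**Proposition 10 (Spielman, 1996)** *There is $\delta\in(0,1)$ such that for every $n$ some map $\mathrm{Enc}:\{0,1\}^n\to\{\pm1\}^N$, with $N\le Cn$, is computed by a Boolean circuit of size at most $Cn$ and sends distinct messages to words that differ in at least $\delta N$ places.*

By appending the message, padding, and decreasing $\delta$, we may assume that the message is part of its codeword and that $N$ is a power of two.

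**Proposition 11 (Dinur, 2007, building on Ben-Sasson and Sudan, 2008)** *For each $\eta>0$ there are $c_0,C_0>0$ with the following property. Every Boolean circuit of size $s\ge2$ has a list of at most $C_0s\log^{C_0}(2s)$ constraints, each involving at most $C_0$ of the inputs and of some auxiliary Boolean variables, such that:*

1. *every accepted input extends to an assignment satisfying all constraints;*
2. *if an input has relative Hamming distance at least $\eta$ from every accepted input, then each of its extensions violates at least a fraction $c_0$ of the constraints.*

This is the assignment tester of quasilinear size, with its symbols written in binary (see also Goldreich and Meir, 2007).

### B.2 A Quadratic Polynomial That Reads One Entry

Let $K:=2N$, and write $[u,v]:=\langle u,v\rangle/K$ on $\mathbb R^K$. We use three kinds of words in $\{\pm1\}^K$.

- **Addresses.** Let $\theta_{ij}\in\{\pm1\}^{d'}$ be the codeword of the binary representation of $(i,j)$. Here $d'\le C\log n$ is a power of two, and it divides $K$ since $n$ is large. Repeating each symbol $K/d'$ times gives the address $\bar\theta_{ij}$. Distinct addresses differ in at least $\delta K$ places.
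- **Hadamard rows.** Let $h_1,\dots,h_n$ be the first $n$ rows of the Walsh–Hadamard matrix of order $K$.
- **Tags.** A tag of $y\in\{0,1\}^n$ is any word $(u,u\odot\mathrm{Enc}(y))$ with $u\in\{\pm1\}^N$, where $\odot$ is the entrywise product. Tags $a,a'$ of distinct messages differ in at least $\delta K/2$ places, so $[a,a']\le1-\delta$.

Given $Y$, choose a tag $a_i$ of its $i$th row for each $i$, and set

$$T_Y:=\frac1K\sum_ia_ih_i^\top,\qquad\text{so that}\qquad T_Yh_i=a_i.$$

The operator norm of $T_Y$ is $K^{-1/2}$ times that of the matrix with columns $a_i$. If the words $u$ are independent and uniform, each half of that matrix has independent uniform signs, and so has expected norm at most $C(\sqrt N+\sqrt n)$. We may thus choose the tags so that $\|T_Y\|\le C_1$, where $C_1\ge1$ is an absolute constant.

Consider the circuit that accepts three words $(t^{(1)},t^{(2)},t^{(3)})$ exactly when, for some $(i,j)$,

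$$t^{(1)}=\bar\theta_{ij},\qquad t^{(2)}=h_i,\qquad t^{(3)}\text{ is a tag of a message }y\text{ with }y_j=1.$$

It does not depend on $Y$. It has size at most $Cn\log n$, because it can read off $i$, $j$ and $y$ and recompute the words. Put $\eta:=(\delta/(8C_1))^2$ and apply Proposition 11 with distance $\eta/3$. Repeating the list if necessary, we obtain $S$ constraints with $K\le S\le n\log^Cn$.

Represent Boolean values by $\pm1$. For a constraint $\chi$, let $t|_\chi$ be the vector of its $|\chi|$ variables. Introduce a new variable $t_{\chi,b}$ for each assignment $b$ that satisfies $\chi$, and define

$$P(t):=\frac1S\sum_\chi\sum_b\frac{1+t_{\chi,b}}2\Big(\langle b,t|_\chi\rangle-|\chi|+1\Big).$$

For Boolean $t$, the bracket is 1 if $t|_\chi=b$ and negative otherwise. So $P(t)$ is at most the fraction of satisfied constraints, with equality for a suitable choice of the new variables. Now set $\beta:=\min\{c_0,\delta\}/C_1$, $\gamma:=\beta\delta/4$, and

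$$P_{ij}(t):=P(t)+[\bar\theta_{ij},t^{(1)}]+\beta\,[t^{(3)},T_Yt^{(2)}].$$

If $Y_{ij}=1$, the input $(\bar\theta_{ij},h_i,a_i)$ is accepted. Hence

$$P_{ij}(t)=2+\beta\quad\text{for some Boolean }t.\tag{8}$$

If $Y_{ij}=0$, we claim that

$$P_{ij}(t)\le2+\beta-2\gamma\quad\text{whenever all }|t_v|\le1.\tag{9}$$

Since $P_{ij}$ is multilinear, it suffices to check Boolean $t$. There are three cases.

1. The input differs from every accepted input in more than $\eta K$ places. Then $P\le1-c_0$, so $P_{ij}\le2-c_0+\beta C_1\le2$.
2. It is within $\eta K$ places of an accepted input with another address. Then $[\bar\theta_{ij},t^{(1)}]\le1-2(\delta-\eta)\le1-\delta$, so $P_{ij}\le2-\delta+\beta C_1\le2$.
3. It is within $\eta K$ places of an accepted input $(\bar\theta_{ij},h_i,a)$. The message tagged by $a$ has $j$th bit one, so it is not the $i$th row of $Y$. Both $t^{(2)}-h_i$ and $t^{(3)}-a$ have norm at most $2\sqrt{\eta K}$. Therefore
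$$[t^{(3)},T_Yt^{(2)}]\le[a,a_i]+4C_1\sqrt\eta\le1-\delta/2,$$
and $P_{ij}\le2+\beta-\beta\delta/2$.

This proves (9).

### B.3 Embedding in the Latent Cube

Let $\deg v$ count the constraints that involve the variable $v$, with degree one for the new variables. Discard unused auxiliary variables. Put $\pi_v:=(\deg v)/S$, increased by $1/K$ if $v$ is an input, and let $\|t\|_\pi^2:=\sum_v\pi_vt_v^2$.

There are at most $CS$ variables, and $\sum_v\pi_v\le C$. Each constraint contributes a bounded number of monomials to $P$, with coefficients at most $C/S$ in absolute value. It follows that for each of the three summands of $P_{ij}$, the constant, linear and quadratic parts are bounded in absolute value by

$$C,\qquad C\|t\|_\pi,\qquad C\|t\|_\pi^2\qquad\text{for all real }t.\tag{10}$$

Translate and rescale the latent space so that the kernel has width one and a corner of the cube is at the origin. Since $\sigma^2\le D/\kappa_0$, we then have

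$$[0,\omega]^D\subset\mathcal Z\subset[0,\infty)^D,\qquad\omega:=\sqrt{\kappa_0/D}.$$

Since $D\ge CS$, we can choose pairwise disjoint sets of coordinates $I_v^+$ and $I_v^-$, each of size $\lceil c\pi_vD\rceil$. Define

$$s_v^\pm(z):=\frac1{\omega|I_v^\pm|}\sum_{l\in I_v^\pm}z_l,\qquad t_v:=s_v^+-s_v^-,\qquad r_v:=s_v^++s_v^--1.$$

By the Cauchy–Schwarz inequality,

$$\|s^\pm(z)\|_\pi\le C|z|\quad\text{for all }z\in\mathbb R^D.\tag{11}$$

Every Boolean $t$ is attained with $r=0$ at a point $z\in\{0,\omega\}^D$, and such a point satisfies $|z|^2\le\kappa_0$.

For arbitrary $z\in\mathcal Z$, nonnegativity gives $|t_v|\le1+|r_v|$. Clipping the entries of $t$ to $[-1,1]$ thus yields $\bar t$ with $\|t-\bar t\|_\pi\le\|r\|_\pi$ and $\|\bar t\|_\pi\le C$. By (10), for a sufficiently large constant $C_2$,

$$P_{ij}(t)\le P_{ij}(\bar t)+C\|r\|_\pi+C\|r\|_\pi^2\le P_{ij}(\bar t)+\gamma+C_2\|r\|_\pi^2.\tag{12}$$

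### B.4 The Manifold

Define a polynomial map $p=(p_0,\dots,p_{d'})$ of $z$ as follows. Let

$$p_0:=P(t)+\beta\,[t^{(3)},T_Yt^{(2)}]-C_2\|r\|_\pi^2-(2+\beta-\gamma).$$

For $1\le\nu\le d'$, let $\sqrt{d'}\,p_\nu$ be the average of $t^{(1)}$ over the positions that repeat the $\nu$th symbol of an address. The map $p$ depends on $Y$ but not on $(i,j)$. The unit vectors

$$x_{ij}:=\frac1{\sqrt2}\Big(1,\ \frac{\theta_{ij}}{\sqrt{d'}}\Big)\in\mathbb R^{d'+1}\subset\mathbb R^d$$

do not depend on $Y$, and they satisfy

$$\sqrt2\,\langle x_{ij},p(z)\rangle=P_{ij}(t)-C_2\|r\|_\pi^2-(2+\beta-\gamma).\tag{13}$$

Expand $k(z,z')=e^{-|z|^2/2}e^{-|z'|^2/2}\sum_{q\ge0}\langle z,z'\rangle^q/q!$. This gives, for a scalar $b_0$, a vector $b$ and a symmetric matrix $M$,

$$\big\|e^{-|z|^2/2}\big(b_0+\langle b,z\rangle+z^\top Mz\big)\big\|^2\le b_0^2+|b|^2+2\|M\|_{\rm F}^2.$$

For $p_0$, (10) and (11) bound $|b_0|$, $|b|$ and the operator norm of $M$ by $C$. The rank of $M$ is at most $CS$, because $p_0$ depends only on the $s_v^\pm$. Hence $\|M\|_{\rm F}^2\le CS$.

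The other $d'\le S$ components are linear, and $\sum_{\nu\ge1}p_\nu^2\le[t^{(1)},t^{(1)}]\le C|z|^2$. They contribute at most $CS$ in total. Therefore

$$f_Y(z):=\varepsilon\,e^{-|z|^2/2}\,p(z),\qquad\varepsilon:=c/\sqrt S,$$

belongs to $\mathcal F$ when $c$ is small enough.

If $Y_{ij}=0$, then (9), (12) and (13) give $\langle x_{ij},f_Y(z)\rangle\le0$ on all of $\mathcal Z$. Thus $\ell_{f_Y}(x_{ij})\ge1$.

If $Y_{ij}=1$, then (8) provides a point $z\in\mathcal Z$ with $|z|^2\le\kappa_0$ and $|p(z)|\le C$ at which (13) equals $\gamma$. Hence

$$\ell_{f_Y}(x_{ij})\le1-\sqrt2\,\gamma e^{-\kappa_0/2}\varepsilon+C\varepsilon^2\le1-\gamma e^{-\kappa_0/2}\varepsilon,$$

after decreasing $c$ once more. ■
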